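# How Many Latent Dimensions Does Janossy Pooling Need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Janossy pooling of arity $k$ encodes every $k$-tuple of a set, sums the codes in $\mathbb R^M$, and decodes the sum. On sets of $n$ scalars, the least $M$ that gives universal approximation is $n$ for $k=1$ and $1$ for $k=n$. Its order in between has been open. We show that it is $\Theta(n/k)$, uniformly in $1\le k\le n$. The same holds for points of any fixed dimension $d$, since we prove $n/(2k)\le M\le 32nd/k$. The lower bound uses inputs with repeated tokens. The upper bound uses a non-injective encoder whose errors are made sparse and then corrected by polynomial interpolation. We also show that the saving disappears when gradients must be approximated: every arity $k<n$ then needs $M\ge nd$.

## 1 Introduction

Many models for sets sum learned features and decode the result. The features may come from single tokens (Deep Sets: Zaheer et al., 2017) or from pairs (relation networks: Santoro et al., 2017). Janossy pooling (Murphy et al., 2019) extends this to $k$-tuples, and attention has been extended in a similar way (Clift et al., 2019; Sanford et al., 2023). The dimension $M$ of the sum limits what the model can approximate. For Deep Sets on $n$ scalars, $M=n$ is necessary and sufficient for universality (Wagstaff et al., 2022). For points in $\mathbb R^d$, $M=2nd+1$ suffices (Amir et al., 2023; Dym and Gortler, 2025).

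Wagstaff et al. (2022) raised the corresponding question for higher arity. Syed, Nambiar and Siegel (2026) proved the first lower bound, $M\gtrsim_k (d(n-k))^{1/k}$, and left matching bounds as an open problem. For $1<k<n$, the best upper bounds were still those of Deep Sets. They come from injective encoders, which cannot go below $nd$. Here we improve both sides and determine the order of $M$ in every fixed dimension.

**Contributions.**

- **A linear lower bound:** universality requires $M\ge n/(2k)$, and also $M\ge nd/(k(k+1))$ when $n\ge4d$. These bounds extend to softmax attention pooling. §3.1
- **A matching upper bound:** a latent dimension of at most $32nd/k$ suffices. To our knowledge, this is the first universal construction with $k<n$ that uses fewer latent dimensions than input coordinates. §3.2
- **No such saving for gradients:** approximation in $C^1$ requires $M\ge nd$ for every $k<n$. This is exact for $d=1$. §3.3

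## 2 Methods

### 2.1 Preliminary

Let $K=[0,1]^d$ and $1\le k\le n$. An input is $X=(x_1,\dots,x_n)\in K^n$, and we call the $x_i$ tokens. A function is *invariant* if permuting the tokens does not change it. Janossy pooling of arity $k$ computes $\rho(\Phi(X))$, where

$$
\Phi(X)=\sum_{i_1,\dots,i_k=1}^n\phi(x_{i_1},\dots,x_{i_k}), \tag{2.1}
$$

and $\phi:K^k\to\mathbb R^M$ and $\rho:\mathbb R^M\to\mathbb R$ are continuous.

**Definition 2.1 (Universal latent dimension).** $M(d,n,k)$ is the least $M$ for which the functions $\rho\circ\Phi$ are uniformly dense in the continuous invariant functions on $K^n$. Both $\phi$ and $\rho$ may depend on the target and on the accuracy.

Call a map *$k$-local* if it is a finite sum of continuous maps that each depend on at most $k$ tokens. The maps (2.1) are exactly the invariant $k$-local maps. Summing only over distinct indices, or requiring $\phi$ and $\rho$ to be MLPs, does not change $M(d,n,k)$ (see Appendix D).

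The rest of this section describes our encoder for $k\ge7$. It has $B$ blocks of four features, where

$$
s=\lfloor k/7\rfloor,\qquad B=\lfloor nd/(s+1)\rfloor+1 .
$$

### 2.2 Rounding all but a few coordinates

We begin with staggered staircase functions, as in Kolmogorov (1957). Fix a grid $\Lambda=\{0,1/L,\dots,1\}$. Inside each open grid interval, choose $B$ disjoint closed intervals of positive length. Let $J_b$ be the union of the $b$-th ones.

Let $\pi_b:[0,1]\to[0,1]$ be the continuous map that fixes $\Lambda$, is affine on each interval of $J_b$, and is locally constant elsewhere. Then $|\pi_b(u)-u|\le1/L$, and $\pi_b(u)\in\Lambda$ unless $u\in J_b$. We apply $\pi_b$ to inputs coordinatewise.

Choose continuous $\beta_b:[0,1]\to[0,1]$ with disjoint supports and $\beta_b=1$ on $J_b$. Define the counters

$$
N_b(X)=\sum_{i=1}^n\sum_{l=1}^d\beta_b(x_{il}).
$$

Let $\mathcal X_s$ be the set of inputs with at most $s$ of their $nd$ coordinates outside $\Lambda$. Since $\sum_bN_b\le nd<B(s+1)$, every input $X$ satisfies

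$$
N_b(X)<s+1\ \text{ for some }b,\qquad\text{and}\qquad \pi_bX\in\mathcal X_s\ \text{ for every such }b. \tag{2.2}
$$

### 2.3 Arranging inputs in columns

Enumerate $\Lambda^d=\{g_0,g_1,\dots\}$, and choose a Lipschitz $\tau:K\to\mathbb R$ with $\tau(g_j)=(n+1)^j$. Put

$$
w(x)=\operatorname{dist}(x,\Lambda^d)\,(x^\alpha)_{|\alpha|\le2n}\in\mathbb R^{\ell},
\qquad
\iota(X)=\sum_{i=1}^n\big(w(x_i),\tau(x_i)\big)\in\mathbb R^{\ell+1}.
$$

The map $\iota$ is an auxiliary coordinate system and is not part of the latent vector.

Let $t$ be the last coordinate of $\mathbb R^{\ell+1}$ and $\mathbf e$ the last basis vector. We use the following terms.

- A *column* is a set $z+\mathbb Z\mathbf e$.
- A function is *periodic* if it is constant on each column.
- A set is *$m$-sparse* if it meets each column in at most $m$ points.
- $\mathcal Q_j$ is the space of continuous functions on $\mathbb R^{\ell+1}$ whose restriction to each column is a polynomial in $t$ of degree at most $j$.

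A grid token contributes an integer multiple of $\mathbf e$ to $\iota$. The column of an input in $\mathcal X_s$ therefore depends on at most $s$ tokens. As a result, for each $Q\in\mathcal Q_j$ there is an invariant $(s+j)$-local function $\widetilde Q$ equal to $Q\circ\iota$ on $\mathcal X_s$ (Lemma B.1).

### 2.4 Four features per block

Write the target as $f=F\circ\iota$. A column may hold far more than $k$ inputs, so a polynomial of degree $k$ cannot in general fit $F$ on it. We instead construct three functions $P,\Gamma,G\in\mathcal Q_{6s}$ and a scalar function $h$.

- **Prediction.** $h\circ P$ approximates $F$ on $\iota(\mathcal X_s)$, except on a $3s$-sparse set.
- **Error flag.** $\Gamma$ vanishes on that set, like an error-locator polynomial in algebraic decoding (Peterson, 1960).
- **Correction.** $G=F$ wherever $\Gamma=0$.

**Algorithm 1.** Encoding and decoding with $4B$ latent dimensions.

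1. **Procedure** ENCODE($X$)
2. **Return** $\big(N_b(X),\widetilde P(\pi_bX),\widetilde\Gamma(\pi_bX),\widetilde G(\pi_bX)\big)_{b\le B}$
3. **Procedure** DECODE$\big((N_b,P_b,\Gamma_b,G_b)_{b\le B}\big)$
4. $b\gets$ the first index with $N_b<s+1$
5. **Return** $G_b$ if $\Gamma_b=0$, and $h(P_b)$ otherwise

The encoder is continuous, invariant and $7s$-local. Appendix B replaces DECODE by a continuous decoder.

## 3 Theoretical analysis

A latent dimension is too small when some target separates, for every encoder, two inputs with the same code. We first force such collisions, then show when they can be avoided, and finally turn to gradients.

### 3.1 Lower bound from repeated tokens

Syed et al. (2026) move some tokens over a sphere, use the others as labels, and apply the Borsuk–Ulam theorem. Their labels form a $q\times\dots\times q$ grid in $k$ tokens. A collision at all $q^k$ labels takes about $Mkq^{k-1}$ equations, which leads to the exponent $1/k$.

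**Can the number of equations be made independent of the number of labels?**

We keep their scheme and take the labels to be multiplicities. The encoder is a polynomial in these, as in the symmetrization of Minsky and Papert (1969). With two repeated values, $Mk$ equations give a collision at every label. Repeated tokens also obstruct injectivity for piecewise linear Janossy pooling (Reshef and Dym, 2025), by a different argument.

> **Theorem 3.1.** Let $0\le r<n$ and $a\ge1$ be integers. There is a continuous invariant $f:K^n\to[-1,1]$ such that $\|f-\rho\circ\Phi\|_\infty\ge1$ for every model of arity $k$ with
> $$M<\frac{\min\{d(n-r),\binom{r+a}{a}\}}{\binom{k-1+a}{a}}.$$
> In particular, $M(d,n,k)\ge \dfrac n{2k}$. If $n\ge4d$, then also $M(d,n,k)\ge \dfrac{nd}{k(k+1)}$.

The proof is in Appendix A. Below this threshold, no model has a smaller worst-case error than the constant zero. For pairwise pooling and fixed $d$, taking $a=2$ and $r=\lceil\sqrt{2nd}\,\rceil$ gives $M(d,n,2)\ge(1-o(1))\,nd/3$. The previous bound was of order $\sqrt{nd}$.

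**Corollary 3.2 (Attention pooling).** Suppose a fixed query attends to all $k$-tuples through $H$ softmax heads. Allow arbitrary continuous logits, arbitrary continuous values in $\mathbb R^p$, and any continuous decoder of the head outputs. Universality requires $H(p+1)\ge M(d,n,k)\ge n/(2k)$.

Indeed, the numerators and denominators of the heads together form a map (2.1) of dimension $H(p+1)$.

### 3.2 Matching upper bound

A universal encoder that does not depend on the target needs $nd$ dimensions (Syed et al., 2026). A target-dependent encoder has more freedom, but each of its terms still sees only $k$ tokens.

**Does the required dimension really fall by a factor of $k$?**

> **Theorem 3.3.** For all $d\ge1$ and $1\le k\le n$,
> $$M(d,n,k)\le\frac{28nd}{k}+4\le\frac{32nd}{k}.$$

The proof is in Appendix B. Its main step improves the predictor $h\circ P$ repeatedly. In every column with many errors, one round makes the prediction correct at $s+1$ suspect points. A dimension count shows that the round spoils at most $s$ points per column. The largest number of errors in a column therefore falls until it is at most $3s$.

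**Corollary 3.4.** For every fixed $d$, uniformly in $1\le k\le n$,

$$
\boxed{M(d,n,k)=\Theta(n/k).}
$$

For every fixed $k$, $M(d,n,k)=\Theta(nd)$ uniformly in $n\ge\max\{4d,k\}$.

**Consequences.** In fixed dimension, universality is governed by the product $Mk$. A latent dimension independent of $n$ is possible exactly when $k=\Omega(n)$. For example, on scalar sets of any given size, $60$ dimensions suffice when $k\ge n/2$.

### 3.3 Approximating gradients

Some tasks need derivatives, as when forces are computed from a learned energy. Kolmogorov-type superposition theorems are known to fail under smoothness requirements (Vitushkin, 1954). A counting argument in that tradition applies here.

> **Theorem 3.5.** Let $k<n$ and $M<nd$. There is a smooth invariant $f$ such that, for all $C^1$ maps $\phi$ and $\rho$,
> $$\sup_{X\in K^n}\|\nabla f(X)-\nabla(\rho\circ\Phi)(X)\|_1\ge1 .$$

The proof is in Appendix C.

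**Remark 3.6.** For $d=1$, symmetric polynomials are $C^1$-dense in the invariant $C^1$ functions, and each is a polynomial in the first $n$ power sums. The latent dimension for $C^1$ universality is therefore exactly $n$ for every $k<n$. At $k=n$ it is $1$.

## 4 Conclusion

In every fixed token dimension, the latent dimension needed for universal Janossy pooling is $\Theta(n/k)$. This answers the question of Wagstaff et al. (2022) up to a constant factor. For gradients on scalar sets, raising the arity gives no saving until $k=n$.

We have not determined the order when $d$ and $k$ both grow. For $n\ge4d$, our bounds differ by a factor of at most $64\min\{d,k\}$. The upper bound concerns approximation rather than exact representation, and it does not control the sizes of $\phi$ and $\rho$.

## A Proof of Theorem 3.1: Lower bound

**Proof.** Put $D=\min\{d(n-r),\binom{r+a}{a}\}$. Choose distinct points $p_0,\dots,p_a\in K$, and $n-r$ disjoint closed cubes in $K$ that avoid them. Let

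$$
v\longmapsto(y_1(v),\dots,y_{n-r}(v))
$$

be an affine injection of $[-1,1]^D$ into the product of these cubes.

For $\nu\in\mathbb Z_{\ge0}^{a+1}$ with sum $r$, let $X(v,\nu)$ consist of the tokens $y_i(v)$ and $\nu_j$ copies of each $p_j$. Different pairs $(v,\nu)$ give different multisets. There are $\binom{r+a}{a}\ge D$ choices of $\nu$, so we may fix distinct ones $\nu^1,\dots,\nu^D$. Tietze's theorem on the quotient $K^n/S_n$ gives a continuous invariant $f:K^n\to[-1,1]$ with

$$
f(X(v,\nu^j))=v_j\qquad(v\in[-1,1]^D,\ j\le D).
$$

For any encoder,

$$
\Phi(X(v,\nu))=\int\phi\;d\Big(\sum_i\delta_{y_i(v)}+\sum_j\nu_j\delta_{p_j}\Big)^{\otimes k}.
$$

This is a polynomial in $\nu$ of degree at most $k$, with coefficients continuous in $v$. Its terms of degree $k$ involve only the points $p_j$, so they do not depend on $v$. After substituting $\nu_0=r-\nu_1-\dots-\nu_a$, the difference

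$$
\Phi(X(v,\nu))-\Phi(X(-v,\nu))
$$

is thus a polynomial of degree at most $k-1$ in $\nu_1,\dots,\nu_a$. Its coefficients form a continuous odd function of $v$ with $M\binom{k-1+a}{a}$ real components.

Suppose this number is less than $D$. By the Borsuk–Ulam theorem, all the coefficients vanish at some $v$ with $\|v\|_\infty=1$. Choose $j$ with $|v_j|=1$. Then $X(v,\nu^j)$ and $X(-v,\nu^j)$ have the same code, while their targets differ by $2$. Any decoder errs by at least $1$ on one of them.

For the two special cases, take $r=\lfloor n/2\rfloor$, so that $d(n-r)\ge nd/2$. With $a=1$, we have $D\ge n/2$ and the denominator is $k$. With $a=2$ and $n\ge4d$, we have $\binom{r+2}2\ge n^2/8\ge nd/2$. Hence $D\ge nd/2$, and the denominator is $k(k+1)/2$. ∎

## B Proof of Theorem 3.3: Upper bound

We use the notation of Section 2 and measure distances in the maximum norm.

**Proof.** For $k\le6$, the claim follows from $M(d,n,k)\le M(d,n,1)\le2nd+1$ (Dym and Gortler, 2025). Assume $k\ge7$, so that $s\ge1$.

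Fix a continuous invariant $f$ and $\varepsilon>0$. Choose $L$ so that moving each coordinate by at most $1/L$ changes $f$ by less than $\varepsilon$. By Lemma B.1, $f=F\circ\iota$ for a continuous $F:\mathbb R^{\ell+1}\to\mathbb R$.

Put $Z=\iota(\mathcal X_s)$. The set $\mathcal X_s$ is a finite union of $s$-dimensional cubes, and $\iota$ is Lipschitz. So $Z$ is compact, and

$$
\text{every }C^1\text{ map }\mathbb R^{\ell+1}\to\mathbb R^{s+1}\text{ sends }Z\text{ to a Lebesgue null set.} \tag{B.1}
$$

Call a pair $(P,h)$ *admissible* if $P\in\mathcal Q_{2s}$ is smooth, $|P-t|<1/4$ on $Z$, and $h:\mathbb R\to\mathbb R$ is continuous. Its *error set* is the compact set

$$
W(P,h)=\{z\in Z:\ |h(P(z))-F(z)|\ge\varepsilon\}.
$$

The pair $(t,0)$ is admissible. Its error set is bounded, hence $m$-sparse for some $m$. Finitely many applications of Lemma B.2 give an admissible pair $(P,h)$ with a $3s$-sparse error set. Lemma B.3 then gives $\Gamma,G\in\mathcal Q_{6s}$ such that, for $z\in Z$,

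$$
\Gamma(z)=0\ \Rightarrow\ G(z)=F(z),\qquad
\Gamma(z)\ne0\ \Rightarrow\ |h(P(z))-F(z)|<\varepsilon. \tag{B.2}
$$

Let $\Phi$ be the encoder of Algorithm 1. By Lemma B.1 it is invariant and $7s$-local, so it has the form (2.1). Since $s+1>k/7$, its dimension is $4B\le28nd/k+4$.

By (2.2), the block $b$ selected by DECODE exists and satisfies $\iota(\pi_bX)\in Z$. By (B.2), the output is within $\varepsilon$ of $f(\pi_bX)$, hence within $2\varepsilon$ of $f(X)$. Therefore

$$
\Phi(X)=\Phi(X')\ \Longrightarrow\ |f(X)-f(X')|<4\varepsilon .
$$

It remains to find a continuous decoder. For each $y\in\Phi(K^n)$, pick $X_y\in\Phi^{-1}(y)$. The set

$$
O_y=\mathbb R^{4B}\setminus\Phi\big(\{X:|f(X)-f(X_y)|\ge4\varepsilon\}\big)
$$

is open and contains $y$. Finitely many $O_y$ cover $\Phi(K^n)$. Take continuous $\psi_y\ge0$, supported in these sets, that sum to $1$ on $\Phi(K^n)$. Then $\rho=\sum_yf(X_y)\psi_y$ satisfies $\|f-\rho\circ\Phi\|_\infty\le4\varepsilon$. ∎

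**Lemma B.1.**

1. Every continuous invariant $f$ equals $F\circ\iota$ for a continuous $F:\mathbb R^{\ell+1}\to\mathbb R$.
2. For $Q\in\mathcal Q_j$, the function $Q\circ\iota$ agrees on $\mathcal X_s$ with an invariant $(s+j)$-local function $\widetilde Q$ on $K^n$.

**Proof.** (1) The first $\ell$ coordinates of $\iota(X)$ are the moments of degree at most $2n$ of the measure $\sum_i\operatorname{dist}(x_i,\Lambda^d)\,\delta_{x_i}$. Polynomials of this degree interpolate arbitrary data on $2n$ points, so two such measures with the same moments coincide. This determines the tokens outside $\Lambda^d$, with their multiplicities.

Subtract their $\tau$-values from the last coordinate. The base-$(n+1)$ digits of the remainder are the multiplicities of the grid tokens. Thus $\iota$ induces a continuous injection on the compact space $K^n/S_n$, and Tietze's theorem gives $F$.

(2) Write $Q=\sum_{i=0}^ja_it^i$ with each $a_i$ periodic. The $a_i$ are continuous, because they solve a Vandermonde system with nodes $t,t+1,\dots,t+j$. The function $(t\circ\iota)^i$ is invariant and $i$-local, and localities add under products. It therefore suffices to treat one continuous periodic function $a$.

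For $S\subseteq\{1,\dots,n\}$, define

$$
a_S(X)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,a\Big(\sum_{i\in T}\big(w(x_i),\tau(x_i)\big)\Big).
$$

Möbius inversion gives $a\circ\iota=\sum_Sa_S$. If $x_i\in\Lambda^d$ for some $i\in S$, the terms with and without $i$ cancel by periodicity, so $a_S(X)=0$. An input in $\mathcal X_s$ has at most $s$ tokens outside $\Lambda^d$. Hence $a\circ\iota$ agrees on $\mathcal X_s$ with $\sum_{|S|\le s}a_S$, which is invariant and $s$-local. ∎

**Lemma B.2.** If an admissible pair has an $m$-sparse error set and $m>3s$, then some admissible pair has an $(m-1)$-sparse error set.

**Proof.** Let $(P,h)$ be the pair and $W$ its error set, which we may assume is nonempty. Put $R=2s+1$. Write $W_\eta$ for the closed $\eta$-neighborhood of $W$ in $\mathbb R^{\ell+1}$. By Lemma B.4 and continuity, fix $\eta\in(0,1/2)$ such that $W_{3\eta}$ is $m$-sparse and $|P-t|<1/4$ on $Z\cup W_{3\eta}$. Call a column *heavy* if it has at least $R$ points in $W_\eta$.

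*Step 1: mark $R$ separated points in each heavy column.* Choose a continuous $\omega:\mathbb R^{\ell+1}\to[0,1]$ equal to $1$ on $W_\eta$ and $0$ outside $W_{2\eta}$. The sum $A(z)=\sum_{i\ge0}\omega(z-i\mathbf e)$ is locally finite, hence continuous. For $c=1,\dots,R$, set

$$
\lambda_c=c-1+c/R,\qquad
T_c=\{z\in W_{2\eta}:\ A(z-\mathbf e)\le\lambda_c\le A(z)\}.
$$

The sets $T_c$ are compact. They are disjoint because $A(z)-A(z-\mathbf e)\le1$, while consecutive levels differ by $1+1/R$.

Along a heavy column, $A$ increases from $0$ to at least $R$, and $0<\lambda_c\le R$. The first point at which $A\ge\lambda_c$ has $\omega>0$ and lies in $T_c$. So every heavy column meets every $T_c$.

*Step 2: select small cubes.* Let $0<\delta<\eta$ be less than half the distance between any two of the sets $T_c$. Step 3 imposes a further smallness condition on $\delta$. Take the families $\mathcal C_1,\dots,\mathcal C_R$ of Lemma B.5 for this $\delta$.

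Group the cubes of $\mathcal C_c$ into classes under translation by $\mathbb Z\mathbf e$. From each class that has a member meeting $T_c$, select one such member. Doing this for all $c$ gives finitely many cubes $C_1,\dots,C_J$. For a cube $C_j$ selected from $\mathcal C_c$, fix $z_j\in C_j\cap T_c$.

Enlarge each $C_j$ to an open cube $U_j$ of diameter less than $\delta$, by less than half the gap between the cubes of its family. The following properties hold.

- **(i)** The $U_j$ are disjoint and lie in $W_{3\eta}$. This follows from the choice of $\delta$ and of the enlargement.
- **(ii)** A column meets at most one $U_j$ from each family, hence at most $R$ in total, and it meets each in a single point. This holds because we selected at most one cube per class.
- **(iii)** A heavy column that meets $Z$ meets at least $s+1$ of the $C_j$.

To see (iii), note that at least $R-s=s+1$ families cover a given point of the column in $Z$. By translation invariance, they cover the whole column. For each such family $\mathcal C_c$, take a cube containing a point of the column in $T_c$. A translate of this cube was selected, and the column meets that translate.

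*Step 3: make $P$ constant on the selected cubes.* Let $\chi_j$ be a smooth periodic function with values in $[0,1]$, equal to $1$ on $C_j$ and supported in $U_j+\mathbb Z\mathbf e$. For $z\in U_j+\mathbb Z\mathbf e$, let $\sigma_jz$ be the point of its column in $U_j$. Define

$$
L_j(z)=\chi_j(z)\prod_{i\ne j}\left(1-\chi_i(z)\,\frac{t(z)-t(\sigma_jz)}{t(\sigma_iz)-t(\sigma_jz)}\right).
$$

Here and below, a term multiplied by a vanishing cutoff is read as zero.

The fractions are locally constant where defined, so $L_j$ is smooth. On each column, every factor is affine in $t$. By (ii), at most $2s$ factors of the product differ from $1$ where $\chi_j\ne0$. Thus $L_j\in\mathcal Q_{2s}$. Moreover, $L_j=1$ on $C_j$ and $L_j=0$ on $C_i$ for $i\neq j$.

The denominators are nonzero integers. Hence $|L_j|\le(1+\Delta)^{2s}$ on $Z$, where $\Delta=\operatorname{diam}(Z\cup W_{3\eta})$ does not depend on $\delta$.

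For $\theta\in\mathbb R^J$, put

$$
P_\theta=P+\sum_{j=1}^JL_j\cdot(\theta_j-P\circ\sigma_j).
$$

This is a smooth element of $\mathcal Q_{2s}$, and $P_\theta=\theta_j$ on $C_j$. Let $\Theta$ be the open box given by $|\theta_j-P(z_j)|<\delta$ for all $j$. For $\theta\in\Theta$,

$$
\sup_Z|P_\theta-P|\le R(1+\Delta)^{2s}\Big(\delta+\sup_{z,z'\in W_{3\eta},\ \|z-z'\|\le\delta}|P(z)-P(z')|\Big),
$$

which tends to $0$ with $\delta$. We can therefore fix $\delta$ so small that, for all $\theta\in\Theta$:

- **(a)** $|P_\theta-t|<1/4$ on $Z$, and $|\theta_j-t(z_j)|<1/4$ for all $j$;
- **(b)** $|h\circ P_\theta-F|<\varepsilon$ on $Z\setminus W_\eta$;
- **(c)** $|F-F(z_j)|<\varepsilon$ on $U_j$ for all $j$.

For (b), we use that the closure of $Z\setminus W_\eta$ is compact and disjoint from $W$.

*Step 4: choose the constants in general position.* Call $z\in Z\setminus U_j$ a *false match for $j$* if $P_\theta(z)=\theta_j$. By (a), such a point satisfies $|t(z)-t(z_j)|<1/2$. At most one point of a column satisfies this inequality, and every point of $U_j$ satisfies it. So a column contains at most one false match for $j$. If it contains one, it misses $U_j$, and $L_j$ vanishes on it.

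Suppose that some column contains $s+1$ distinct false matches. They belong to distinct indices, which form a set $I$ of size $s+1$. Write them as $z+a_j\mathbf e$ for $j\in I$, with $z\in Z$ and $a_j\in\mathbb Z$. Let $\theta'$ be $\theta$ with its entries in $I$ replaced by zero. Every $L_j$ with $j\in I$ vanishes on the column, so

$$
(\theta_j)_{j\in I}=\big(P_{\theta'}(z+a_j\mathbf e)\big)_{j\in I}. \tag{B.3}
$$

Fix $I$ and the integers $a_j$. The set of $\theta$ satisfying (B.3) for some $z\in Z$ is closed, since $Z$ is compact. For fixed $\theta'$, its section is the image of $Z$ under a smooth map to $\mathbb R^{s+1}$, which is null by (B.1). By Fubini's theorem, the set is null.

There are only countably many choices of $I$ and $(a_j)$. We can thus fix $\theta\in\Theta$ with distinct entries for which the set of all false matches is $s$-sparse.

*Step 5: update $h$ and count the errors.* For $\gamma\ge0$, let

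$$
S_\gamma=\bigcup_{j=1}^J\{z\in Z\setminus U_j:\ |P_\theta(z)-\theta_j|\le\gamma\}.
$$

As $\gamma\downarrow0$, these compact sets decrease to the $s$-sparse set $S_0$, so they eventually lie in any given neighborhood of it. By Lemma B.4, fix $\gamma>0$ such that $S_\gamma$ is $s$-sparse and the intervals $[\theta_j-\gamma,\theta_j+\gamma]$ are disjoint. Define

$$
h^*(u)=h(u)+\sum_{j=1}^J\max\{0,\,1-|u-\theta_j|/\gamma\}\,\big(F(z_j)-h(u)\big).
$$

The pair $(P_\theta,h^*)$ is admissible by (a). It has no errors at points of the following two kinds.

- Let $z\in Z\cap C_j$. Then $h^*(P_\theta(z))=F(z_j)$, and (c) applies.
- Let $z\in Z\setminus(W_\eta\cup S_\gamma)$. If $P_\theta(z)$ lies in none of the intervals, (b) applies. If it lies in the $j$-th, then $z\in U_j$. In that case $h^*(P_\theta(z))$ is a convex combination of $h(P_\theta(z))$ and $F(z_j)$, and (b) and (c) apply.

Consequently,

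$$
W(P_\theta,h^*)\subseteq\Big(W_\eta\setminus\bigcup_jC_j\Big)\cup S_\gamma .
$$

A column that misses $Z$ has no errors. A column that is not heavy has at most $2s+s\le m-1$ errors. A heavy column that meets $Z$ has at most $m$ points in $W_{3\eta}$. By (i) and (iii), at least $s+1$ of them lie in $\bigcup_jC_j$. It therefore has at most $m-(s+1)+s=m-1$ errors. ∎

**Lemma B.3.** Let $W$ be compact and $3s$-sparse. There are $\Gamma,G\in\mathcal Q_{6s}$ such that $\Gamma=0$ on $W$ and $G=F$ on $\{\Gamma=0\}$.

**Proof.** Fix a column $O$, and let $u_1,\dots,u_l$ be its points in $W$, so that $l\le3s$. The rest of $O$ is at positive distance from $W$. For small $\xi\in(0,1/2)$, the open $\xi$-neighborhood $V_O$ of $O$ thus meets $W$ only inside the $\xi$-balls around the $u_i$.

For $z\in V_O$, let $\sigma_iz$ be the point of its column in the ball around $u_i$. Put

$$
\Gamma_O(z)=\prod_{i=1}^l\big(t(z)-t(\sigma_iz)\big)^2 .
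$$

On each column in $V_O$, let $G_O$ be the Lagrange polynomial in $t$ that interpolates $F$ at the nodes $\sigma_1z,\dots,\sigma_lz$. If $l=0$, take $\Gamma_O=1$ and $G_O=0$. Both functions are continuous on $V_O$ and have degree at most $6s$ on each column.

The sets $V_O$ induce an open cover of the cylinder $\mathbb R^{\ell+1}/\mathbb Z\mathbf e$. Take a locally finite partition of unity $(\psi_O)$ subordinate to it, viewed as periodic functions, and set

$$
\Gamma=\sum_O\psi_O\Gamma_O,\qquad G=\sum_O\psi_OG_O .
$$

Both lie in $\mathcal Q_{6s}$. A point $z\in W$ is a node for every $V_O$ containing it, so $\Gamma(z)=0$. Now suppose that $\Gamma(z)=0$. All terms of $\Gamma$ are nonnegative, so $z$ is a node whenever $\psi_O(z)>0$. Hence $G(z)=F(z)$. ∎

**Lemma B.4.** Every sufficiently small neighborhood of a compact $m$-sparse set is $m$-sparse.

**Proof.** Otherwise, for each $i$, choose $m+1$ points of one column within distance $1/i$ of the set. Along a subsequence, they converge to points of the set. Their differences are nonzero integer multiples of $\mathbf e$, so the limits are distinct and lie in one column. This is a contradiction. ∎

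The last lemma is a periodic form of the coverings of Kolmogorov (1957) and Ostrand (1965).

**Lemma B.5.** For every $R$ and $\delta>0$, there are families $\mathcal C_1,\dots,\mathcal C_R$ of closed cubes of diameter less than $\delta$ with the following properties. Each family is locally finite and invariant under $\mathbb Z\mathbf e$, and its cubes are separated by a fixed positive gap. Every point of $Z$ is covered by all but at most $s$ of the families.

**Proof.** Fix an integer $q>1/\delta$. For $\alpha\in\mathbb R$, let $H(\alpha)$ be the closed set of points that have some coordinate in $\alpha+q^{-1}\mathbb Z$.

Suppose that a point of $Z$ lies in $H(\alpha_c)$ for $s+1$ indices $c$. The vector of those $\alpha_c$ then lies in the image of $Z$ under one of countably many affine maps to $\mathbb R^{s+1}$. By (B.1), we can choose $\alpha_1,\dots,\alpha_R$ so that this never happens.

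By compactness of $Z$, there is $\xi\in(0,1/(2q))$ such that no point of $Z$ lies in the open $\xi$-neighborhoods of $s+1$ of the sets $H(\alpha_c)$. The complement of the $c$-th neighborhood is a union of closed cubes of side $1/q-2\xi$, separated by gaps of $2\xi$. Let $\mathcal C_c$ consist of these cubes. ∎

## C Proof of Theorem 3.5: Gradients

We use Warren's bound (1968) in the form given by Goldberg and Jerrum (1995): $m\ge p$ polynomials of degree at most $\Delta$ in $p$ real variables realize at most $(8e\Delta m/p)^p$ sign patterns in $\{-,0,+\}^m$.

**Proof.** Put $D=nd$. Choose disjoint sets $A_1,\dots,A_n\subset(0,1)^d$ of $q$ points each, and let $\mathcal A=A_1\times\dots\times A_n$. Implicit constants below do not depend on $q$.

The Jacobian $J_\Phi(X)\in\mathbb R^{M\times D}$ is $k$-local. Its restriction to $\mathcal A$ therefore lies in a fixed linear space of dimension at most $MD\binom nkq^k$.

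Since $M<D$, every $J\in\mathbb R^{M\times D}$ has a nonzero kernel. Let $i(J)$ be the least index $i$ such that some $v\in\ker J$ has $v_i=\|v\|_\infty=1$. By the Tarski–Seidenberg theorem, $i(J)$ is determined by the signs of finitely many polynomials in the entries of $J$. These polynomials depend only on $M$ and $D$.

Apply them at all $q^n$ points of $\mathcal A$. By Warren's bound, as $\phi$ varies there are at most $\exp(O(q^k\log q))$ different maps $X\mapsto i(J_\Phi(X))$ on $\mathcal A$.

A uniformly random map $j:\mathcal A\to\{1,\dots,D\}$ disagrees everywhere with a given one of these with probability $(1-1/D)^{q^n}$. Since $k<n$, a union bound shows that, for large $q$, some $j$ agrees with each of them at one point or more.

The permutations of the points of $\mathcal A$ are all distinct. A symmetrized sum of small bump functions therefore gives a smooth invariant $f$ whose gradient at each $X\in\mathcal A$ is the $j(X)$-th basis vector.

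Given $\phi$ and $\rho$, choose $X\in\mathcal A$ with $j(X)=i(J_\Phi(X))$, and let $v$ be a corresponding kernel vector. Then

$$
\langle\nabla f(X),v\rangle=1,\qquad\langle\nabla(\rho\circ\Phi)(X),v\rangle=0,\qquad\|v\|_\infty=1 .
$$

The two gradients thus differ by at least $1$ in the $\ell_1$ norm. ∎

## D Complementary remarks

### D.1 Poolings are the invariant local maps

A map (2.1) is invariant and $k$-local. Conversely, an invariant $k$-local map equals its average over all permutations. That average is a sum of one continuous kernel over the $k$-tuples of distinct indices. It differs from the sum of the same kernel over all $k$-tuples by an invariant $(k-1)$-local map, which is zero when $k=1$.

By induction, this difference has the form (2.1) with arity $k-1$. Adding a dummy argument and dividing by $n$ gives it arity $k$. Both summation conventions therefore yield exactly the invariant $k$-local maps.

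### D.2 Neural encoders and decoders

Given continuous $\phi$ and $\rho$, approximate $\rho$ by an MLP on a compact neighborhood of $\Phi(K^n)$. Then approximate $\phi$ by an MLP on $K^k$. By uniform continuity, the resulting model is as close to $\rho\circ\Phi$ as desired, and it has the same latent dimension. Theorem 3.3 therefore holds for MLPs with any universal continuous activation. Theorem 3.1 covers them directly.
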